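# THE PRICE OF TEMPORAL ALIASING: MINIMAX UNSEEN-TIME CONTROL OVER ALL BOUNDED-RATE GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner samples endpoints of a controlled continuous-time Markov chain at durations in a set $D$, and must then act at another duration $\tau$. Earlier work gives identifiability conditions for this problem, and sample complexities on known finite or three-state families. We treat all generators with $S\ge4$ states, $A$ actions and exit rates at most $\Lambda$. For bounded horizon and rate–time products bounded above and below, reaching small regret $\varepsilon$ with probability $1-\eta$ takes

$$\Theta\Big(\kappa^2\,\frac{SA\log(S/\eta)}{\varepsilon^2}\Big)\ \text{ queries},\qquad \kappa=\sup_{0<\omega\le\Lambda}\frac{|\sin\omega\tau|}{\max_{\Delta\in D}|\sin\omega\Delta|}.$$

No logarithm is lost, and the implied constants do not depend on the arithmetic of the times. For fixed $S,A$, or at high confidence, we determine the minimax regret at every budget, including an $N^{-1/4}$ phase next to the aliasing threshold. Finally, at high rates, the best conditioning available from $m\ge2$ source durations has order $\Lambda^{1/(2m-2)}$, and one explicit design attains it.

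## 1 INTRODUCTION

We work in the endpoint generative model of Anonymous (2027). A query selects a state, an action $a$ and a duration $\Delta\in D$, and returns a draw from the corresponding row of $e^{\Delta Q_a}$. The resulting policy is evaluated under $e^{\tau Q_a}$.

Let $\mathcal T(D)$ be the closed additive group generated by $D$. That paper shows that exact source kernels determine the kernels at all times in $\mathcal T(D)$. When $\mathcal T(D)=h\mathbb Z$ and $\Lambda h\ge2\pi/\sqrt3$, it constructs indistinguishable models with opposite optimal actions at every $\tau\notin h\mathbb Z$. This law leaves a gap in the rate, and it does not say how many queries suffice when identification is possible. We prove a quantitative law for the whole model class.

> The minimax cost of acting at an unseen time is set by a single frequency in $(0,\Lambda]$: the one most visible at the target relative to the sources.

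**Contributions.** (i) *Minimax temporal law.* Theorem 2.1 gives matching bounds in the budget, the numbers of states and actions, the confidence, and the arithmetic of $(D,\tau)$. It assumes no parametric form, reversibility, irreducibility or lower bound on transition probabilities.

(ii) *Dimension-free stability.* Theorem 3.1 determines the modulus of continuity of the map from source kernels to the target kernel. Corollary 3.3 closes the rate gap for every $S$.

(iii) *Optimal clocks at high rates.* Theorem 5.1 determines the trade-off between the number of source durations and conditioning as $\Lambda\to\infty$.

**Scope.** The results are worst-case and hold up to constants. One regime of Theorem 2.1 remains unmatched: growing $S$ or $A$, moderate confidence and intermediate budgets, with all source times close to multiples of $\pi/\Lambda$.

## 2 Model and the Minimax Temporal Law

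Let $\mathsf{Gen}_S(\Lambda)$ be the set of $S$-state generators with exit rates at most $\Lambda$. A model is any $(Q_a)_{a\le A}\in\mathsf{Gen}_S(\Lambda)^A$. Except in Corollary 3.3 and Section 5, we measure time in units of $1/\Lambda$. Thus $\Lambda=1$ and $Q=K-I$ with $K$ stochastic. Fix $T\ge4$, and let $D$ be finite and nonempty with $D\cup\{\tau\}\subset[1/T,T]$.

A task has horizon $H$ and known nonnegative stage and terminal rewards whose maxima sum to at most one. The regret of a deterministic Markov policy is its largest suboptimality over stages and states, under the kernels $e^{\tau Q_a}$. Let $\mathfrak R_N$ be the infimum of those $\varepsilon$ such that, for every task, some adaptive randomized $N$-query learner has regret at most $\varepsilon$ with probability at least $1-\eta$ in every model.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $T$ and $H$ and may change between occurrences. The matrix norm is the maximum absolute row sum.

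Define

$$\rho(\omega)=\max_{\Delta\in D}|\sin\omega\Delta|,\qquad \gamma(\omega)=|\sin\omega\tau|,\qquad \kappa=\sup_{0<\omega\le1}\frac{\gamma(\omega)}{\rho(\omega)},$$

with $0/0=0$. For $s>0$, put

$$\Omega(s)=\sup_{0<\omega\le1}\gamma(\omega)\min\Big\{1,\frac{s}{\rho(\omega)}\Big\},$$

$$\Psi(s)=\sup_{0<\omega\le1}\gamma(\omega)\cdot\begin{cases}1,&\rho(\omega)\le s,\\ \min\{s/\rho(\omega),\,1-\omega\},&\rho(\omega)>s.\end{cases}$$

Both functions are nondecreasing. Taking $\omega=1/T$ for the first inequality, we have

$$c\min\{s,1\}\le\Psi(s)\le\Omega(s)\le\kappa s.\tag{1}$$

The two noise levels are

$$\sigma=\sqrt{\frac{SA\log(S/\eta)}{N}},\qquad \bar\sigma=\sqrt{\frac{SA\,(S+\log(A/\eta))}{N}}.$$

**Theorem 2.1 (Minimax temporal law).** *For all $S\ge4$, $A\ge2$, $N\ge1$ and $0<\eta\le1/16$,*

$$c\,\Psi(c\sigma)\ \le\ \mathfrak R_N\ \le\ C\min\{\Omega(\sigma),\ \Psi(C\bar\sigma)\}.\tag{2}$$

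*In particular:*

1. *If $\kappa<\infty$, then $\mathfrak R_N\le C\kappa\sigma$ always, and $\mathfrak R_N\asymp\kappa\sigma$ for $\sigma\le\sigma_0$. The threshold $\sigma_0>0$ may depend on $D,\tau$, but not on $S,A,\eta$.*
2. *$\kappa=\infty$ exactly when $\mathcal T(D)=h\mathbb Z$ with $h\ge\pi$ and $\tau\notin h\mathbb Z$. In that case $\lim_N\mathfrak R_N\asymp\operatorname{dist}(\tau,h\mathbb Z)$.*
3. *At every size and budget, $c\rho(1)\,\Omega(\sigma)\le\mathfrak R_N\le C\Omega(\sigma)$.*
4. *If $\eta\le e^{-S}/A$, then $c\Psi(c\sigma)\le\mathfrak R_N\le C\Psi(C\sigma)$ at every budget. The same holds for all $\eta\le1/16$ if $C$ may depend on $S,A$.*

*Proof mechanism.* A few steps of Euclid's algorithm reduce $D$ to an approximate lattice. The learner estimates the kernel at the lattice point nearest $\tau$. If the budget is large enough, it covers the remaining time with an estimated generator. The lower bound hides copies of a four-state pair among states and actions. Appendix B contains the proof.

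**Two examples.** For $D=\{4,8+\epsilon\}$, $\tau=2$ and $0<\epsilon\le1$, part 3 gives $\mathfrak R_N\asymp\min\{1,\sigma/\epsilon\}$ at every size and budget.

For $D=\{\pi-b\}$, $\tau=\pi/2$ and small $b>0$, we have $\rho(\omega)\asymp b+1-\omega$ on $[1/2,1]$. Hence

$$\Psi(s)\asymp\begin{cases}1,&s\ge b,\\ \sqrt s,&b^2\le s\le b/2,\\ s/b,&s\le b^2.\end{cases}$$

In the setting of part 4, regret first stays constant, then drops abruptly, then decays as $N^{-1/4}$, and finally decays as $N^{-1/2}$.

## 3 Dimension-Free Stability and the Sharp Rate Threshold

For two generators write $\mathsf d(t)=\|e^{tQ}-e^{tQ'}\|$.

**Theorem 3.1 (Source-to-target modulus).** *There is $D_0\subset D$ with $|D_0|\le C$ such that, for all $S$, all $Q,Q'\in\mathsf{Gen}_S(1)$ and all $s>0$,*

$$\max_{\Delta\in D_0}\mathsf d(\Delta)\le s\quad\Longrightarrow\quad\mathsf d(\tau)\le C\Psi(Cs).$$

*Conversely, for each $s>0$ some pair in $\mathsf{Gen}_4(1)$ has $\max_{\Delta\in D}\mathsf d(\Delta)\le Cs$, $\mathsf d(\tau)\ge c\Psi(s)$, and all source probabilities at least $c$.*

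The term $1-\omega$ in $\Psi$ comes from positivity. At the critical duration $\pi$ exact aliases exist, but they cannot be close to each other in any dimension.

**Proposition 3.2 (Rigidity at the threshold).** *There is an absolute $c_1>0$ such that, for all $S$ and $Q,Q'\in\mathsf{Gen}_S(1)$,*

$$\|Q-Q'\|\le c_1\quad\Longrightarrow\quad\mathsf d(\pi)\ge c_1\|Q-Q'\|^2.$$

*Proof mechanism.* A violation would force near equality in a triangle inequality for $K-K'$. One bounded function would then be close to $1$ on both the positive and the negative part of a row. Two steps of $K$ exchange these parts and negate the function, which is impossible. Appendix A proves the results of this section.

**Corollary 3.3 (Exact rate threshold).** *Let $\mathcal T(D)=h\mathbb Z$, $\tau\notin h\mathbb Z$ and $A\ge2$. Two models in $\mathsf{Gen}_S(\Lambda)^A$ with equal source kernels and incompatible optimal actions for some task exist exactly when $S=3$ and $\Lambda h\ge2\pi/\sqrt3$, or $S\ge4$ and $\Lambda h\ge\pi$.*

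## 4 Learning with a Budget Linear in the Number of States

Using Theorem 3.1 directly requires order $S$ samples per row. The bound $\Omega(\sigma)$ allows only order $\log S$, so an empirical kernel may be at distance nearly $2$ from the truth. Its logarithm nevertheless acts accurately on any fixed vector.

Call $t=t_+-t_-$ a *word* if each of $t_\pm$ is a sum of at most $C$ elements of $D$, with repetitions and the empty sum allowed. A row of $P_\pm=e^{t_\pm Q}$ can be sampled with at most $C$ queries by restarting from each observed endpoint. Let $P=(P_+,P_-)$, and let $\widehat P$ be its empirical version from $n$ independent draws per row. With $\operatorname{Log}$ the principal logarithm, consider

$$\begin{aligned}&\text{(a)}\quad F(X_+,X_-)=X_-^{-1}X_+,&&r=c;\\ &\text{(b)}\quad F(X_+,X_-)=t^{-1}\operatorname{Log}(X_-^{-1}X_+),&&r=c\,t(\pi-t),\quad 0<t<\pi.\end{aligned}$$

Then $F(P)=e^{tQ}$ in (a), and $F(P)=Q$ in (b).

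**Theorem 4.1 (Plug-in estimation from sparse samples).** *Let $S\ge4$, $v\in[0,1]^S$, $0<\delta<1/2$ and $q=\lceil20\log(S/\delta)\rceil$. Suppose $\theta:=11r^{-1}\sqrt{q/n}\le1/8$. In either case, with probability at least $1-\delta$, $F(\widehat P)$ is defined and*

$$\|F(\widehat P)v-F(P)v\|_\infty\le C\theta.$$

*Proof mechanism.* A Floquet argument shows that $F$ is bounded on a complex ball of radius $r$. Moment bounds control the first $q$ Taylor terms. A resolvent bound extends $F$ along the complex line through $P$ and $\widehat P$, which controls the remaining terms. See Appendix B.1.

## 5 Optimal Clock Design at High Rates

Now keep the durations fixed and let $\Lambda$ grow. For $D\subset[1,2]$, let $\mathcal L(D,\Lambda)\in[0,\infty]$ be the least constant such that

$$\mathsf d(\tau)\le\mathcal L(D,\Lambda)\max_{\Delta\in D}\mathsf d(\Delta)$$

for all $\tau\in[6,7]$, all $S$ and all $Q,Q'\in\mathsf{Gen}_S(\Lambda)$.

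**Theorem 5.1 (Best conditioning with $m$ clocks).** *Let $m\ge2$ and $\Lambda\ge5$. Every $m$-element set $D\subset[1,2]$ satisfies $\mathcal L(D,\Lambda)\ge c_m\Lambda^{1/(2m-2)}$. The design $D_m=\{2^{j/m}:0\le j<m\}$ satisfies*

$$\mathcal L(D_m,\Lambda)\le C_m\Lambda^{1/(2m-2)}.$$

Fitting generators to the empirical kernels at $D_m$, as in Appendix B.2, therefore gives regret at most $C_{m,H}\Lambda^{1/(2m-2)}\bar\sigma$. The optimality claim concerns $\mathcal L$, not this statistical bound.

*Proof mechanism.* The interpolation $u\mapsto e^{uQ}e^{(\tau-u)Q'}$ has each source time as an approximate period, and it varies on the scale $\Lambda^{-1/2}$. Reaching every point at that resolution takes order $\Lambda^{1/(2m-2)}$ signed source steps. No kernel is inverted. See Appendix C.

## 6 Related Work, Scope, and Conclusion

**Positioning.** The model, the group law and the three-state decision converse are from Anonymous (2027). That paper also proves Diophantine conditioning within a three-state circulant family. It uses the two orientations of a four-cycle at rate $\pi$ as a numerical testbed, and our pair (7) is this example at a general rate.

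Nonunique generators go back to Speakman (1967). Uniqueness criteria are due to Cuthbert (1972) and others; see Davies (2010). Corollary 3.3 follows quickly from these ingredients, and our contribution lies in the quantitative theorems. Multirate reconstruction is established in system identification (Ding et al., 2009). Bladt & Sørensen (2005) study generator estimation at fixed dimension. Aznagulov (2026) finds the instance-wise cost of detecting irreversibility in normal chains under a minimum sampling gap. Azar et al. (2013) give minimax planning bounds when the deployment kernel itself can be sampled.

**Borrowed tools.** Lemma A.2 is a perturbative Floquet reduction. For logarithm bounds near norm $\pi$ in Hilbert space, see Moan & Niesen (2008) and Lakos (2019). The binomial estimate in Proposition 3.2 is in the style of Foguel & Weiss (1973). Entrywise moment bounds on Neumann series appear in Eldridge et al. (2018). Our planner adapts median elimination (Even-Dar et al., 2006). The logarithm in the lower bound is the familiar cost of recovering many noisy bits (Feige et al., 1994). Lemma C.1 is classical transference (Cassels, 1957).

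**Scope and conclusion.** One trigonometric ratio determines the minimax query complexity over all bounded-rate generators. We have not optimized the dependence on $T$ and $H$. Our worst-case bounds do not replace the exact instance constants of Anonymous (2027) on known families. Whether $\bar\sigma$ can always be replaced by $\sigma$ in (2) is open.

## A Stability Proofs

### A.1 Reduction to an approximate lattice

**Lemma A.1.** *There is a word $h_0\in[1/T,T]$ such that $h_1:=\max_{\Delta\in D}\operatorname{dist}(\Delta,h_0\mathbb Z)$ is a word and $h_1\le1$. A multiple $\tau_0\ge0$ of $h_0$ nearest to $\tau$ is also a word. Put*

$$b=\max\{h_1,\pi-h_0\},\qquad\ell=|\tau-\tau_0|,\qquad\omega_0=\min\{1,\pi/h_0\}.$$

*Then*

$$\rho(\omega_0)\le Cb,\qquad\ell\le C(\gamma(\omega_0)+b).\tag{3}$$

*If $b>0$, some $t\in\{h_0,h_1\}$ lies in $(0,\pi)$ and satisfies $t(\pi-t)\ge b/T$.*

*Proof.* Start with any $h_0\in D$. While $h_1>1$, replace $h_0$ by $h_1\le h_0/2$ and recompute $h_1$. There are at most $\log_2T$ replacements. Each remainder has the form $\pm(\Delta-kh_0)$ with $0\le k\le T^2+1$, and $\tau_0/h_0\le T^2+1$. So all three numbers are words.

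We have $\rho(\pi/h_0)\le\pi Th_1$, $\gamma(\pi/h_0)\ge2\ell/T$ and $|\omega_0-\pi/h_0|\le Tb$. Since $\rho$ and $\gamma$ are $T$-Lipschitz, (3) follows. Finally, take $t=h_1$ if $b=h_1$, and $t=h_0$ otherwise. □

Let $D_0$ consist of the source times used in these words. From (1) and (3),

$$\min\{1,s\}+\ell\min\{1,s/b\}\le C\Omega(s).\tag{4}$$

### A.2 The logarithm near the threshold

**Lemma A.2.** *Let $\zeta=\pi-\|M\|>0$, and let $E$ be a complex matrix with $\|E\|\le c\zeta$. Then $e^M+E$ has no eigenvalue in $(-\infty,0]$, and $\|\operatorname{Log}(e^M+E)-M\|\le C\|E\|/\zeta$. The constants are absolute.*

*Proof.* Define $W=\operatorname{Log}(I+e^{-M}E)$ by its power series. The function $\Phi(u)=e^{uM}e^{uW}$ satisfies $\Phi(1)=e^M+E$ and

$$\Phi'=(M+V)\Phi,\qquad V(u)=e^{uM}We^{-uM},\qquad\nu:=\sup_{[0,1]}\|V\|\le C\|E\|.$$

Let $\mathcal C_0$ be the space of continuous mean-zero matrix functions on $[0,1]$, with the supremum norm. Let $\mathcal I$ send such a function to its mean-zero primitive, which has equal values at $0$ and $1$. Then $\|\mathcal I\|\le1$. For $k\ge2$, Fourier series give

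$$\|\mathcal I^k\|\le\sum_{j\ne0}|2\pi j|^{-k}\le4(2\pi)^{-k}.$$

The operator $\operatorname{ad}X=MX-XM$ commutes with $\mathcal I$ and has norm at most $2\pi-2\zeta$. Hence $\mathcal S=\sum_{k\ge1}\operatorname{ad}^{k-1}\mathcal I^k$ has norm at most $C/\zeta$. For $f\in\mathcal C_0$, the function $X=\mathcal Sf$ solves $X'=\operatorname{ad}X+f$ with $X(0)=X(1)$.

For $X\in\mathcal C_0$, put $G=I+X$ and $Z=\int_0^1VG$. Then $VG-GZ\in\mathcal C_0$. On the ball $\|X\|\le1/2$, both its norm and its Lipschitz constant in $X$ are at most $4\nu$. For small $c$, the map $X\mapsto\mathcal S(VG-GZ)$ is therefore a contraction of this ball. Its fixed point satisfies $\|X\|\le C\nu/\zeta$, $\|Z\|\le2\nu<\zeta$, and

$$G'=(M+V)G-G(M+Z),\qquad G(1)=G(0).$$

Thus $G(u)e^{u(M+Z)}=\Phi(u)G(0)$, so $e^M+E=G(0)e^{M+Z}G(0)^{-1}$. Since $\|M+Z\|<\pi$, the principal logarithm exists and equals $G(0)(M+Z)G(0)^{-1}$. This is within $C\nu/\zeta$ of $M$. □

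Take $M=tK$ and multiply by $e^{-t}$. For $0<t<\pi$ and $\|E\|\le c(\pi-t)$, we obtain

$$\|\operatorname{Log}(e^{tQ}+E)-tQ\|\le\frac{C\|E\|}{\pi-t}.\tag{5}$$

### A.3 Rigidity

*Proof of Proposition 3.2.* If the claim fails, there is a sequence of pairs, possibly of growing dimension, with $Y=K-K'$, $\epsilon=\|Y\|\to0$, $\epsilon>0$ and $\mathsf d(\pi)=o(\epsilon^2)$.

Define commuting contractions $\mathsf LX=KX$ and $\mathsf RX=XK'$. Put $\mathcal D=\mathsf L-\mathsf R$ and $\varphi(z)=(e^{\pi z}-1)/z$. Since $Y=\mathcal DI$,

$$\varphi(\mathcal D)Y=e^{\pi Q}e^{-\pi Q'}-I=o(\epsilon^2).$$

The function $(z^2+4)/\varphi(z)$ is holomorphic for $|z|<4$, and $\|\mathcal D\|\le2$. Hence $(\mathcal D^2+4)Y=o(\epsilon^2)$, that is,

$$4Y=-K^2Y+2KYK'-YK'^2+o(\epsilon^2).\tag{6}$$

By symmetry, (6) also holds with $K$ and $K'$ interchanged.

For fixed $k$, iteration gives $Y=(-\mathcal D^2/4)^kY+o(\epsilon^2)$. The absolute values of the coefficients of $(x+y)(x-y)^{2k}$ sum to $2\binom{2k}{k}$. Therefore

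$$\limsup\|(\mathsf L+\mathsf R)Y\|/\epsilon\le2\cdot4^{-k}\binom{2k}{k}.$$

Letting $k\to\infty$ gives $(\mathsf L+\mathsf R)Y=o(\epsilon)$. Both $\mathcal D^2-4\mathsf L^2$ and $\mathcal D^2-4\mathsf R^2$ are divisible by $\mathsf L+\mathsf R$. Using also $\|K^2-K'^2\|\le2\epsilon$, we conclude that

$$K^2Y=-Y+o(\epsilon),\qquad YK^2=-Y+o(\epsilon).$$

Choose a row $x$ of $Y$ with $\ell^1$ norm $\epsilon$. Write it as $\frac\epsilon2(\nu_+-\nu_-)$, where $\nu_\pm$ are probability vectors with disjoint supports. Then $K(x,\cdot)\ge\frac\epsilon2\nu_+$ and $K'(x,\cdot)\ge\frac\epsilon2\nu_-$. Choose a sign vector $f$ with $Yf(x)=\epsilon$. Set $w=YK'f/\epsilon$ and $w'=YKf/\epsilon$. Both are bounded by one in absolute value, and $\|w-w'\|_\infty\le\epsilon$.

Apply (6) to $f$ and evaluate at $x$. The first and third terms on the right are each at most $\epsilon$, so $K(\mathbf 1-w)(x)=o(\epsilon)$. Since $\mathbf 1-w\ge0$, this gives $\nu_+w\to1$. The interchanged identity gives $\nu_-w'\to1$, and hence $\nu_-w\to1$.

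Row $x$ of $YK^2=-Y+o(\epsilon)$ reads $\nu_+K^2-\nu_-K^2=\nu_--\nu_++o(1)$ in $\ell^1$. So on the support of $\nu_-$, the vector $\nu_+K^2$ dominates $\nu_-$ up to total error $o(1)$. Both are probability vectors, so $\nu_+K^2=\nu_-+o(1)$. Also $K^2w=-w+o(1)$. Therefore $\nu_-w=-\nu_+w+o(1)\to-1$, a contradiction. □

### A.4 The modulus and the threshold

*Proof of Theorem 3.1, upper bound.* By (1), we may assume $s\le1$. Let $\epsilon=\|Q-Q'\|\le2$. Telescoping a product of factors $e^{\pm\Delta Q}$ gives $\mathsf d(t)\le Cs$ for the words of Lemma A.1. Duhamel's formula then gives

$$\mathsf d(\tau)\le C(s+\ell\epsilon),\qquad\mathsf d(\pi)\le C(s+|h_0-\pi|\epsilon).$$

Moreover, $b\epsilon\le Cs$. To see this when $b>0$, take $t$ from Lemma A.1. If $\mathsf d(t)\le c(\pi-t)$, use (5) and $\operatorname{Log}e^{tQ'}=tQ'$. Otherwise $b\le C\mathsf d(t)$.

It remains to bound $\ell\epsilon$. If $\epsilon\le2Ts$, use (1). If $\epsilon>c_1$, then $b\le Cs$. In that case (3) gives $\rho(\omega_0)\le Cs$ and $\ell\le C(\gamma(\omega_0)+s)\le C\Psi(Cs)$.

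In the remaining case, put $a=s/\epsilon<1/(2T)$ and $\omega=\omega_0-a>0$. Since $b\le Ca$, (3) gives $\rho(\omega)\le Ca$ and $\ell\le C(\gamma(\omega)+a)$. Proposition 3.2 gives

$$\epsilon\le C(a+|h_0-\pi|)\le C(1-\omega),$$

because $(\pi-h_0)_+\le b$ and $(h_0-\pi)_+=h_0(1-\omega_0)$. Also $\epsilon=s/a\le Cs/\rho(\omega)$. Thus $\ell\epsilon\le C\gamma(\omega)\epsilon+Cs\le C\Psi(s)$.

*Converse.* Choose $\omega$ attaining at least half of $\Psi(s)$. For $\omega<1/T$ we have $\gamma(\omega)\le C\rho(\omega)$, so such frequencies contribute at most $C\min\{s,1\}$. At the cost of a constant, we may therefore assume $\omega\ge1/T$.

Let $\Pi$ be the cyclic shift on four states, and let $U$ have all entries $1/4$. Let $\mathcal V$ be the plane spanned by $v_1=(1,0,-1,0)^\top$ and $v_2=(0,1,0,-1)^\top$. We have $\Pi^2=-I$ on $\mathcal V$ and $\Pi^2=I$ on $\mathcal V^\perp$. If $\rho(\omega)\le s$, take

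$$Q^\pm=\omega(\Pi^{\pm1}-I),\qquad e^{tQ^+}-e^{tQ^-}=e^{-\omega t}\sin(\omega t)(\Pi-\Pi^{-1}).\tag{7}$$

Otherwise put $\epsilon=\frac13\min\{s/\rho(\omega),1-\omega\}$, $\lambda=\sqrt{\omega^2+\epsilon^2}$ and $Z=\frac12(v_1v_1^\top-v_2v_2^\top)$. Take

$$K^\pm=\lambda\Pi+(1-\lambda)U\pm\epsilon Z,\qquad Q^\pm=K^\pm-I.$$

Since $1-\lambda\ge2\epsilon$, the matrices $K^\pm$ are stochastic and dominate $\lambda\Pi$ entrywise. They preserve $\mathcal V$ and $\mathcal V^\perp$, and they agree on $\mathcal V^\perp$. On $\mathcal V$ we have $U=0$, $Z^2=I$ and $\Pi Z=-Z\Pi$, so $(K^\pm)^2=-\omega^2I$. Therefore

$$e^{tQ^+}-e^{tQ^-}=2\epsilon\,e^{-t}\omega^{-1}\sin(\omega t)\,Z.$$

Both pairs have the required source and target distances. All four generators move around a cycle at rate at least $1/T$, so their source probabilities are at least $c$. □

*Proof of Corollary 3.3.* Equal source kernels give $e^{hQ}=e^{hQ'}$. This forces $Q=Q'$ if all eigenvalues have imaginary part smaller than $\pi/h$ in modulus. Imaginary parts are always at most $\Lambda$, and they vanish for $S\le2$. For $S=3$ with eigenvalues $0,-x\pm iy$, we have $2x\le3\Lambda$ and

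$$2(x^2-y^2)=\operatorname{tr}Q^2\ge(\operatorname{tr}Q)^2/3=4x^2/3.$$

So $|y|\le\sqrt3\Lambda/2$, which proves necessity.

For $S\ge4$, use (7) with $\omega=\pi/h$, absorbing extra states, and the task of Appendix B.3. Existence for $S=3$ and $\Lambda h\ge2\pi/\sqrt3$ is Theorem 3.1 of Anonymous (2027). □

## B Minimax Proofs

### B.1 The plug-in estimator

**Lemma B.1.** *Let $E$ be the average of $n$ independent mean-zero vectors of norm at most $2$. Let $M$ be a real $k$-linear form of norm at most one, with $1\le k\le q$. Then $|M(E,\dots,E)|\le(11\sqrt{q/n})^k$ except with probability $e^{-q}$.*

*Proof.* Choose an even $p$ with $q\le m:=kp\le3q$. Expand $M(E,\dots,E)^p$ over $m$-tuples of sample indices. A term in which some index occurs exactly once has mean zero. Every other tuple has at most $m/2$ distinct indices.

There are at most $(enm/2)^{m/2}$ such tuples. This is trivial if $m/2>n$, and otherwise follows from the bound $\binom n{m/2}(m/2)^m$. Each term is at most $(2/n)^m$ in modulus. So the $p$th moment is at most $(6eq/n)^{m/2}$. Apply Markov's inequality and $e\sqrt{6e}<11$. □

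*Proof of Theorem 4.1.* Give pairs of matrices the maximum of their two norms. Then $E=\widehat P-P$ satisfies the hypothesis of Lemma B.1.

Since $\|P_-^{-1}\|\le C$, and by (5) in case (b), $F$ is holomorphic and bounded by $C$ on the closed complex ball of radius $r$ about $P$. Write $F(P+X)=\sum_kF_k(X,\dots,X)$ near $P$. Cauchy's estimate and polarization give $\|F_k\|\le C(e/r)^k$ for the symmetric $k$-linear maps $F_k$, which are real on real arguments. We treat (b) first.

*Step 1: resolvents.* For $u\in[0,1]$, set $P_u=(1-u)P_-+uP_+$, define $E_u$ likewise, and let $R(u)=P_u^{-1}$. If $\|X\|\le r$, then $F(P_++X,P_-+X)$ is defined, so $P_u+X$ is invertible. The distance from $P_u$ to the singular matrices is $1/\|R(u)\|$. Hence $1\le\|R(u)\|\le1/r$.

We use two standard formulas (Higham, 2008, Chapter 11). If $W$ has no eigenvalue in $(-\infty,0]$ and $G(u)=((1-u)I+uW)^{-1}$, then

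$$\operatorname{Log}W=\int_0^1G(u)(W-I)\,du,\qquad D\operatorname{Log}_W[X]=\int_0^1G(u)XG(u)\,du.\tag{8}$$

Take $W=e^{tQ}$ and $X=e_ye_x^\top$, and read the $(x,y)$ entry of the derivative. By (5), $\int_0^1G_{xy}^2\le C/(\pi-t)$. Since $G$ is real and $R=GP_-^{-1}$,

$$\int_0^1\|R(u)\|^2du\le\frac{CS^3}{\pi-t}.\tag{9}$$

*Step 2: a net whose size does not depend on $r$.* Each entry of $rR(u)$ is a real rational function of degree at most $S$, with values in $[-1,1]$. Unless constant, it takes each value at most $S$ times, so its total variation is at most $2S$. Thus $[0,1]$ has length at most $2S^3+2$ in the metric

$$2|u-u'|+r\|R(u)-R(u')\|.$$

Choose an $S^{-2}$-net $\mathcal U$ for this metric with at most $3S^5$ points.

*Step 3: the good event.* By Lemma B.1, except with probability $5qS^7e^{-q}\le\delta$, the following bounds hold in modulus for all $1\le k\le q$ and $u\in\mathcal U$:

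- the entries of $E_\pm$ are at most $r\theta$;
- the entries of $(R(u)E_u)^k$ are at most $\theta^k$;
- the coordinates of $F_k(E,\dots,E)v$ are at most $C(e\theta)^k$.

*Step 4: continuation.* Let $|z|\le1/(4\theta)$. Then $\|zE_\pm\|\le Sr/4$. For $u\in\mathcal U$ and $k\le q$, we have $\|(zR(u)E_u)^k\|\le S4^{-k}$. Summing the Neumann series in blocks of length $q$ gives $\|(I+zR(u)E_u)^{-1}\|\le2S$.

Moving from any $u$ to its nearest net point changes $zR(u)E_u$ by at most $1/(4S)$. Consequently, for every $u\in[0,1]$, the inverse $R_z(u)=(P_u+zE_u)^{-1}$ exists and has norm at most $4S\|R(u)\|$. So $f(z)=F(P+zE)$ is holomorphic on this disc. By (8),

$$t\,(f(z)-f(0))=\int_0^1R_z(u)\big[z(E_+-E_-)-zE_uR(u)(P_+-P_-)\big]du.$$

The right side has norm at most $4S^2r\int_0^1\|R\|^2$. By (9), $\|f(z)\|\le CS^5$.

*Step 5: summation.* The disc has radius at least $2$, so the Taylor series of $f$ converges at $1$. Use Step 3 for $k\le q$ and Cauchy's estimate for $k>q$:

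$$\|(f(1)-f(0))v\|_\infty\le C\sum_{k=1}^q(e\theta)^k+CS^5\sum_{k>q}(4\theta)^k\le C\theta.$$

In case (a), only $u=0$ is needed. Step 4 then gives $\|f(z)\|\le CS^2$ directly, and Step 5 is unchanged. □

### B.2 Upper bounds

An *$L$-estimator* of a stochastic matrix $M$ takes $v\in[0,1]^S$, a budget $B>0$ and $\delta\in(0,1/2)$. It makes at most $B$ queries and returns a vector in $[0,1]^S$. With probability at least $1-\delta$, this vector is within $Ls$ of $Mv$ in maximum norm, where $s=\sqrt{S\log(S/\delta)/B}$.

**Lemma B.2.** *There is a $C$-estimator of $e^{\tau_0Q}$. If $b>0$, there is a $C(1+\ell/b)$-estimator of $e^{\tau Q}$.*

*Proof.* Use Theorem 4.1 and clip the output to $[0,1]^S$. Return zero if the plug-in value is undefined. Also return zero if the budget cannot achieve $\theta\le1/8$; the claimed error bound is then trivial. This gives a $C$-estimator of $e^{\tau_0Q}$. With $t$ from Lemma A.1, it also gives a $C/b$-estimator of $K=I+Q$.

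Let $w_0$ estimate $w=e^{\tau_0Q}v$, and let $w_k$ estimate $Kw_{k-1}$. Step $k\ge0$ uses fresh samples, budget $2^{-k-1}B$ and failure probability $2^{-k-1}\delta$. Only finitely many $w_k$ are nonzero. With probability at least $1-\delta$,

$$\|w_k-K^kw\|_\infty\le Cs+\mathbf 1_{k\ge1}\,C2^ks/b\qquad\text{for all }k.$$

Put $y=\tau-\tau_0$, so that $e^{\tau Q}v=e^{-y}\sum_ky^kK^kw/k!$. Substituting $w_k$ for $K^kw$ and clipping gives error at most $C(1+\ell/b)s$. □

**Lemma B.3.** *Given $L$-estimators of kernels $M_1,\dots,M_A$, a budget of $N$ queries gives regret at most $CL\sigma$ under these kernels, with probability at least $1-\eta$.*

*Proof.* Consider one Bellman backup with a fixed continuation vector. Round $j=0,1,\dots$ starts with $A_j\le2^{-j}A$ surviving actions. Estimate each with fresh samples, budget $N(3/4)^j/(4HA_j)$ and failure probability $\delta_j=2^{-j}\eta/(10HS)$. The guaranteed accuracy is

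$$\epsilon_j\le CL\sigma\sqrt{(j+1)(2/3)^j}.$$

If $A_j\le2S$, stop and return the empirically best action and its estimated value at each state. All these estimates are accurate except with probability $2S\delta_j$.

Otherwise let $k=\lfloor A_j/(2S)\rfloor\ge A_j/(4S)$. Keep the union over states of the $k$ empirically best actions, which at least halves the list. By Markov's inequality, fewer than $k$ actions are inaccurately estimated, except with probability $4S\delta_j$. Fix a truly best survivor at each state; all of these are accurately estimated, except with probability $S\delta_j$. On these events, each state's list contains either its best survivor or an accurately estimated action ranked above it. The best surviving value therefore falls by at most $2\epsilon_j$.

In total, the backup uses at most $N/H$ queries and fails with probability at most $\eta/H$. Its chosen actions and value estimates are within $CL\sigma$ of the exact backup. Apply it backward through the $H$ stages, with fresh samples and values clipped to $[0,1]$. Bellman operators are nonexpansive, so the errors add. □

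*Proof of the upper bounds in (2).* Since $\|e^{\tau Q}-e^{\tau_0Q}\|\le2\ell$, planning for the duration $\tau_0$ gives target regret at most $C(\sigma+\ell)$. If $b>0$, planning for $\tau$ gives $C(1+\ell/b)\sigma$. Regret never exceeds one. Choosing the better procedure and applying (4) gives $\mathfrak R_N\le C\Omega(\sigma)$.

For the second bound, divide the budget equally among the rows of $e^{\Delta Q_a}$, $\Delta\in D_0$. If this leaves a row unsampled, the bound is trivial by (1). Otherwise apply Hoeffding's inequality, with a union bound over rows and the $2^S$ sign vectors. With probability at least $1-\eta$, every empirical kernel is within $C\bar\sigma$ of the truth. Choose any model whose kernels are this close to the empirical ones. By Theorem 3.1, its target kernels have error at most $C\Psi(C\bar\sigma)$. Its optimal policy has regret of at most the same order. □

### B.3 Lower bound

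Take the pair $Q^\pm$ of Theorem 3.1 with $s=c_0\sigma$, where $c_0$ will be small. Bounding KL divergence by $\chi^2$, corresponding source rows have divergence at most $Cs^2$. There are a state $x_0$ and $g\in\{0,1\}^4$ with

$$(e^{\tau Q^+}-e^{\tau Q^-})g(x_0)=2\epsilon,\qquad\epsilon\ge c\Psi(s).$$

Form $J=\lfloor S/4\rfloor$ closed four-state blocks, and make any remaining states absorbing. Draw $\xi_i\in\{0,1\}$ and $a_i\in\{2,\dots,A\}$ independently and uniformly. In block $i$ every action has generator $Q^-$, except that $a_i$ has $Q^+$ when $\xi_i=1$.

The terminal reward is $g/2$ on each block. At the last stage, action $1$ earns $\epsilon/2$ at each copy of $x_0$. All other rewards vanish. A policy with regret below $\epsilon/2$ selects action $1$ at that stage and state in block $i$ exactly when $\xi_i=0$. A learner achieving this regret thus yields $\widehat\xi$ with $\Pr(\widehat\xi=\xi)\ge1-\eta$ in every such model.

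Let $\mu_i^j$ be the law of $(\xi_{-i},a_1,\dots,a_J,\text{transcript},\widehat\xi)$ given $\xi_i=j$. Let $N_i$ count the queries in block $i$. Given $\xi_i=0$, the action $a_i$ is independent of the transcript. The chain rule therefore gives

$$\sum_iD_{\rm KL}(\mu_i^0\|\mu_i^1)\le\frac{Cs^2}{A-1}\sum_i\mathbb E[N_i\mid\xi_i=0]\le\frac{2Cs^2N}{A-1}\le C'c_0^2\,S\log(S/\eta).$$

Let $\mathcal E_i=\{\widehat\xi_i=0,\ \widehat\xi_{-i}=\xi_{-i}\}$, so that $\mu_i^0(\mathcal E_i)\ge1-\eta$. The events $\mathcal E_i\cap\{\xi_i=1\}$ are disjoint error events, so $\sum_i\mu_i^1(\mathcal E_i)\le2\eta$. Data processing and Jensen's inequality give

$$\sum_iD_{\rm KL}(\mu_i^0\|\mu_i^1)\ge J\Big[(1-\eta)\log\frac J{2\eta}-\log2\Big]\ge cS\log(S/\eta).$$

The last step uses $\eta\le1/16$ and $J\ge S/7$. For small $c_0$ the two displays contradict each other. Hence $\mathfrak R_N\ge\epsilon/2$, which completes (2). □

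### B.4 The four consequences

*Part 1.* The upper bound follows from (1). By continuity, some $\omega<1$ has $\rho(\omega)>0$ and $\gamma(\omega)/\rho(\omega)\ge\kappa/2$. For $s\le(1-\omega)\rho(\omega)$, this frequency gives $\Psi(s)\ge\kappa s/2$.

*Part 2.* The function $\rho$ has a zero in $(0,1]$ exactly when $\mathcal T(D)=h\mathbb Z$ with $h\ge\pi$. Its zeros are then the multiples of $\pi/h$. If there is no such zero, $\gamma/\rho$ is continuous on $(0,1]$ and bounded near $0$. If $\tau=\sum_jz_j\Delta_j$ with integers $z_j$, subadditivity of $|\sin|$ gives $\kappa\le\sum_j|z_j|$.

In the remaining case, $\rho(\pi/h)=0$ and $\gamma(\pi/h)\ge2\operatorname{dist}(\tau,h\mathbb Z)/T>0$. This gives $\kappa=\infty$ and the lower bound on the limit. By compactness, $\Omega(0+)$ is the maximum of $\gamma$ over the zeros of $\rho$ in $[0,1]$. That maximum is at most $\operatorname{dist}(\tau,h\mathbb Z)$.

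*Part 3.* Assume $\rho(1)>0$. Frequencies with $\rho(\omega)\ge\rho(1)/2$ contribute at most $2\min\{s,1\}/\rho(1)$ to $\Omega(s)$. All other frequencies satisfy $1-\omega\ge\rho(1)/(2T)$. With (1), this gives $\Psi(s)\ge c\rho(1)\Omega(s)$. Finally, $\Omega(cs)\ge c\Omega(s)$ for $c\le1$.

*Part 4.* If $\eta\le e^{-S}/A$, then $\bar\sigma^2\le2\sigma^2$. In general, $\bar\sigma/\sigma$ is bounded in terms of $S$ and $A$. □

## C Clock-Design Proofs

In this appendix constants depend only on $m$. Put $\alpha=1/(m-1)$.

**Lemma C.1.** *Let $I_\tau=[1,\tau-1]$ with $\tau\in[6,7]$, and let $0<\delta\le1$. From any point of $I_\tau$, one can arrive within $\delta$ of any other point in at most $C\delta^{-\alpha}$ steps from $\pm D_m$, without leaving $I_\tau$.*

*Proof.* Write $\langle z\rangle=\sum_{j=0}^{m-1}z_j2^{j/m}$. For $M\ge1$, the symmetric convex body

$$\mathcal B=\{z\in\mathbb R^m:\|z\|_\infty\le M,\ |\langle z\rangle|\le M^{1-m}\}$$

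has volume at least $c$. For a nonzero integer vector $z$, the number $\langle z\rangle$ is a nonzero algebraic integer of $\mathbb Q(2^{1/m})$. Its conjugates have modulus at most $2m\|z\|_\infty$. Taking the field norm gives $1\le|\langle z\rangle|(2m\|z\|_\infty)^{m-1}$. So the first successive minimum of $\mathcal B$ is at least $c$.

Minkowski's second theorem states that the product of the successive minima is at most $2^m/\operatorname{vol}\mathcal B$. Hence $C\mathcal B$ contains $m$ independent integer vectors. Rounding coordinates in this basis gives $\mathbb R^m=\mathbb Z^m+C\mathcal B$. Apply this to $(y,0,\dots,0)$, with $M$ a large multiple of $\delta^{-\alpha}$. For each $|y|\le5$, we obtain an integer vector $z$ with $\|z\|_1\le C\delta^{-\alpha}$ and $|\langle z\rangle-y|\le\delta/2$.

Aim at a point within $\delta/2$ of the destination and at least $\delta/2$ inside $I_\tau$. The endpoint then lies in $I_\tau$. While steps of both signs remain, step toward the midpoint. This stays inside, because steps have length at most $2\le|I_\tau|/2$. The remaining steps move monotonically to the endpoint. □

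*Proof of Theorem 5.1, upper bound.* Let $s=\max_{\Delta\in D_m}\mathsf d(\Delta)$ and $\Gamma(u)=e^{uQ}e^{(\tau-u)Q'}$. Then

$$\Gamma(u+\Delta)-\Gamma(u)=e^{uQ}(e^{\Delta Q}-e^{\Delta Q'})e^{(\tau-u-\Delta)Q'}.\tag{10}$$

Write $e^{uQ}=\mathbb E(I+Q/\Lambda)^X$, where $X$ is Poisson with mean $\Lambda u$. Differentiating the Poisson weights gives

$$\|Qe^{uQ}\|\le\mathbb E|X-\Lambda u|/u\le\sqrt{\Lambda/u}.$$

Thus $\|Q^je^{uQ}\|\le(j\Lambda)^{j/2}$ for $u\ge1$, with $0^0=1$. By (10) and Leibniz's rule, whenever $u,u+\Delta\in I_\tau$,

$$\|\Gamma^{(p)}(u+\Delta)-\Gamma^{(p)}(u)\|\le(4p\Lambda)^{p/2}s.$$

Let $O_p$ be the diameter of $\Gamma^{(p)}(I_\tau)$. The mean of $\Gamma^{(p+1)}$ over $I_\tau$ has norm at most $O_p$, so $\sup_{I_\tau}\|\Gamma^{(p+1)}\|\le O_p+O_{p+1}$. Lemma C.1 gives

$$O_p\le C\delta^{-\alpha}(4p\Lambda)^{p/2}s+\delta(O_p+O_{p+1}).$$

Choose $\delta=1/(16\sqrt{(p+1)\Lambda})$ and absorb $\delta O_p$:

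$$O_p\le C((p+1)\Lambda)^{\alpha/2}(4p\Lambda)^{p/2}s+\frac{O_{p+1}}{8\sqrt{(p+1)\Lambda}}.$$

Iterate from $p=0$. The remainder $(64\Lambda)^{-p/2}O_p/\sqrt{p!}$ tends to zero, because $O_p\le2(4\Lambda)^p$. Using $p^p\le e^pp!$, we obtain

$$O_0\le C\Lambda^{\alpha/2}s\sum_{p\ge0}(p+1)^{\alpha/2}(e/16)^{p/2}\le C\Lambda^{\alpha/2}s.$$

Since $1\in D_m$, (10) gives $\mathsf d(\tau)=\|\Gamma(\tau)-\Gamma(0)\|\le O_0+2s$.

*Lower bound.* Let $D=\{\Delta_1,\dots,\Delta_m\}$ and $M=\sqrt{\Lambda/5}$. Dirichlet's simultaneous approximation theorem gives an integer $1\le n\le M$ with $\operatorname{dist}(n\Delta_j/\Delta_1,\mathbb Z)\le2M^{-\alpha}$ for all $j$. For $\omega=\pi n/\Delta_1$, it follows that $\max_j|\sin\omega\Delta_j|\le C\Lambda^{-\alpha/2}$.

On $S=4n$ states, let $\Pi(x,x+1)=1$ cyclically, and let $U$ be the uniform kernel. Set

$$Q=\lambda(\Pi-I)+U-I,\qquad\lambda=\frac{\omega}{\sin(\pi/2n)}\le\pi n^2.$$

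All off-diagonal rates are positive, and all exit rates are below $\Lambda$. The vector $v_x=e^{2\pi ix/S}$ satisfies $Qv=(-a+i\omega)v$ and $v^\top Q=(-a-i\omega)v^\top$, where $a=1+\omega\tan(\pi/4n)\le1+\pi$.

The matrix $Z=\operatorname{Re}(vv^\top)$ is nonzero and has zero row sums. So $Q+\epsilon Z\in\mathsf{Gen}_S(\Lambda)$ for small $\epsilon$, and

$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}e^{t(Q+\epsilon Z)}=\int_0^te^{uQ}Ze^{(t-u)Q}\,du=e^{-at}\,\frac{\sin\omega t}{\omega}\,Z.$$

Since $\omega\ge\pi/2$, some $\tau\in[6,7]$ has $|\sin\omega\tau|\ge1/\sqrt2$. Letting $\epsilon\to0$ in the definition of $\mathcal L$ gives $\mathcal L(D,\Lambda)\ge c\Lambda^{\alpha/2}$. □
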